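# The Time Error of Passive Optimal Frequency Control Without Load Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the synchronous clock of a power system must move when economic dispatch is achieved from frequency measurements alone. We consider a lossless nonlinear network-preserving model with convex costs and capacity limits. The loads change by small steps, with the total demand in an interval and the rotor-angle pattern in a convex set, and every operating point satisfies the usual Hessian condition. Among incrementally passive controllers that measure only frequency, the infimum of the range of the steady-state time error is exactly the length of a closed curve traced by the optimal participation factors. Under pairwise angle limits, this length is measured in the earth mover's distance. The lower bound allows nonsmooth and history-dependent controllers. A distributed controller approaches it on any connected communication graph, given the dispatch curve and unbiased measurements. Up to a reactance term, the lower bound also holds for every regulating controller that injects a bounded amount of incremental energy.

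## I. Introduction

Optimal frequency control restores the nominal frequency and solves economic dispatch in one feedback loop. Primal-dual designs [2], [3] accept general convex costs, but typically use load data. Wang, Liu, Pang, Low and Mei [1] give such a design for a nonlinear network-preserving model, and then replace the load data by an estimate computed from local frequencies. Their first controller has a passivity-based stability proof. The proof for the second needs a hypothesis on the closed-loop trajectories and treats the capacity limits as inactive.

Other controllers that measure only frequency have related restrictions. Passivity proofs for distributed averaging integral control use quadratic costs [4], [5]. The extensions in [6], [7] use scaled copies of one cost, so that load is shared in fixed proportions. Strongly convex costs with barriers are covered in [8], for gains below a threshold that depends on the plant. The closest work is [9], where each generator uses its integrated frequency as a price. It allows general convex costs and capacity limits in the DC model, but its dispatch is approximate. With gain $h$, the cost gap is $O(h)$, while the integrated frequency moves by the price change divided by $h$.

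Integrated frequency is the *time error*, the error of a clock driven by the grid. We observe in Section III that the estimator of [1] has a conserved quantity which ties the dispatch to this clock. In effect, it exchanges a load measurement for a clock reading. How much time error does such an exchange require, if passivity and exact optimality are both kept? To our knowledge this question has not been posed. Under assumptions A1–A4 below, the answer has four parts.

1. *Lower bound:* Every passive frequency-only controller that restores optimal dispatch after small load steps has a time-error range of at least an explicit length $\ell$.
2. *Controller:* If $\ell<\infty$, a distributed passive controller comes arbitrarily close to $\ell$. Unlike [4]–[7], it allows the sharing proportions to vary. Unlike [8], it needs no plant-dependent low gain. Unlike [9], it is exact with bounded time error. Each generator must know the dispatch curve.
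3. *Energy:* If passivity is weakened to any finite bound on the injected incremental energy, the lower bound drops by at most a reactance term. This term is independent of the energy bound.
4. *Measurement:* If the total load is known exactly, the time error can be zero. A passive frequency-only controller can tolerate sensor bias only if the dispatch curve is straight.

Section II presents the model and Section III formulates the problem. Section IV designs the controller, and Section V states its optimality and stability. Section VI discusses passivity and measurement, Section VII gives examples, and Section VIII concludes. Proofs are in the Appendix.

## II. Power System Models

### A. Power Network and Generators

The network is connected and lossless, with buses $\mathcal N$, lines $\mathcal E$ and susceptances $B_{ij}>0$. The generator buses $\mathcal N_G$ consist of controllable ones, $\mathcal N_{CG}=\{1,\dots,n\}$ with $n\ge2$, and uncontrollable ones, $\mathcal N_{UG}$.

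Let $y=(\delta,\theta,E',V)$ collect the rotor angles, bus angles, transient internal voltages and bus voltages. With reactances $X_i>X_i'>0$ and constant reactive loads $q_i$, define

$$
\begin{aligned}
U(y)={}&\sum_{(i,j)\in\mathcal E}\frac{B_{ij}}2\left|V_ie^{\mathrm j\theta_i}-V_je^{\mathrm j\theta_j}\right|^2+\sum_{i\in\mathcal N}q_i\ln V_i\\
&+\sum_{i\in\mathcal N_G}\left(\frac{|E_i'e^{\mathrm j\delta_i}-V_ie^{\mathrm j\theta_i}|^2}{2X_i'}+\frac{E_i'^2}{2(X_i-X_i')}\right).
\end{aligned}
$$

Put $E_{qi}=(X_i-X_i')\,\partial_{E_i'}U$. The model of [1], with the usual sign of the reactive injection, is

$$
\begin{aligned}
&\dot\delta_i=\omega_i,\qquad M_i\dot\omega_i=P_i-D_i\omega_i-\partial_{\delta_i}U, && i\in\mathcal N_G,\\
&T'_{d0i}\dot E_i'=E_{fi}-E_{qi}, && i\in\mathcal N_G,\\
&\dot E_{fi}=-(E_{fi}-E_i^0)-k_{Ei}(E_{qi}-E_i^0), && i\in\mathcal N_G,\\
&\dot P_i=-\omega_i-k_i(P_i-P_i^0), && i\in\mathcal N_{UG},\\
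&\tilde D_i\dot\theta_i=-p_i-\partial_{\theta_i}U,\qquad 0=\partial_{V_i}U, && i\in\mathcal N.
\end{aligned}\tag{1}
$$

Here $p_i$ is the net active load, which may have either sign. All inertias, dampings, time constants and gains are positive. The exciter and governor laws are the examples given in [1].

From now on, $P,\omega\in\mathbb R^n$ and $D=\operatorname{diag}(D_i)$ refer to the controllable generators. We take $P$ as the control input, since the turbine lag can be cancelled through the governor command, as in [1]. The vector $x$ collects all other variables of (1), with angles taken modulo a common shift.

### B. Communication Network

We write $i\sim j$ if controllable generators $i$ and $j$ exchange messages.

**A1:** These links form a connected undirected graph on $\mathcal N_{CG}$.

Let $L_j$ be the graph Laplacian with row and column $j$ removed. Let $\nu>0$ be the least eigenvalue among $L_1,\dots,L_n$.

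## III. Formulation of the Time-Error Problem

### A. Dispatch Curve

The demand left to the controllable generators is $d=\sum_{\mathcal N}p_i-\sum_{\mathcal N_{UG}}P_i^0$. It lies in an interval $I=(a,b)$. Let $P^*(d)$ solve

$$
\min_P\ \sum_i f_i(P_i)\quad\text{s.t.}\quad \mathbf 1^TP=d,\quad \underline P_i\le P_i\le\overline P_i. \tag{2}
$$

**A2:** Each $f_i$ is $C^2$ with $f_i''>0$ on the compact interval $[\underline P_i,\overline P_i]$, and $\sum_i\underline P_i\le a<b\le\sum_i\overline P_i$.

By the KKT conditions, $P_i^*$ is the inverse of $f_i'$ at a common price, saturated at the limits. Hence $P^*$ is continuous and piecewise $C^1$, with finitely many pieces. Its right derivative $v(d)$ is the vector of *participation factors*. It is a probability vector, proportional to $1/f_i''$ on the unsaturated generators and zero on the others.

### B. Clocks and Operating Points

Fix a probability vector $m$ that specifies the monitored clock. For example, $m=e_i$ monitors generator $i$. Define

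$$
\xi(t)=\int_0^t\omega\,dt',\qquad T=-m^T\xi,\qquad \eta=\xi+T\mathbf 1 .
$$

The *time error* $T$ is measured in radians. The *angle pattern* $\eta$ is a function of $x$ and satisfies $m^T\eta=0$. It records how the rotor angles have moved relative to each other. Let $\Theta$ be the set of patterns allowed in steady state.

**A3:** $\Theta$ is a compact convex neighborhood of $0$ in the hyperplane $m^T\eta=0$.

**A4:** For each $o=(d,\eta)\in[a,b]\times\Theta$, there is a load vector $p_o$ with demand $d$ for which (1) has an equilibrium $x_o$ with zero frequency deviation, $P=P^*(d)$ and pattern $\eta$. The map $o\mapsto x_o$ is Lipschitz. At each $x_o$, the Hessian of $U$ is positive definite modulo the common angle shift.

The last sentence is the Hessian condition of [1]. The system starts at $x_{o_0}$, where $o_0=(d_0,0)$ and $d_0\in I$. Appendix A shows that A4 holds on stiff networks of any topology when $\Theta$ is small.

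The storage function of the plant is the usual shifted energy [1], [3], [5]:

$$
\begin{aligned}
W_o(x)={}&U(y)-U(y_o)-\nabla U(y_o)^T(y-y_o)+\sum_{\mathcal N_{UG}}\frac{(P_i-P_i^0)^2}2\\
&+\sum_{\mathcal N_G}\left(\frac{M_i\omega_i^2}2+\frac{(E_{fi}-E_i^0)^2}{2k_{Ei}T'_{d0i}(X_i-X_i')}\right).
\end{aligned}
$$

**Lemma 1.** Suppose A2–A4 hold. While the load is $p_o$,

$$
\dot W_o=\omega^T\big(P-P^*(d)-D\omega\big)-Q,\qquad Q\ge0, \tag{3}
$$

with $Q$ given by (A.1). Uniformly in $o$, the function $W_o$ is strongly convex on a ball about $x_o$, and $W_{o'}(x_o)=O(|o-o'|^2)$.

### C. Controllers and Their Time-Error Band

A controller is any deterministic causal system that produces $P$. Its state may be infinite-dimensional and may include time. It is *frequency-only* if its sole input is $\omega$.

A *history* is a piecewise constant function $o(t)\in I\times\Theta$ that starts at $o_0$ and has finitely many switches. The load is then $p_{o(t)}$. A history with final value $o=(d,\eta)$ *settles* if the closed-loop solution exists for all time, $x\to x_o$ and $P\to P^*(d)$. We consider two conditions.

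**C1 (regulation):** The constant history settles. Moreover, there is $h_0>0$ such that, if a history settles at $o$ and $o'\in I\times\Theta$ satisfies $|o'-o|\le h_0$, then adding a switch to $o'$ at any sufficiently late time gives a settling history.

**C2 (passivity):** The controller is frequency-only. For every $d\in I$, there is a finite function $S_d\ge0$ of its state such that, for every input and all $t_1\le t_2$,

$$
S_d(t_2)-S_d(t_1)\le-\int_{t_1}^{t_2}\omega^T\big(P-P^*(d)-D\omega\big)\,dt. \tag{4}
$$

In addition, $S_d\to0$ along every history that settles at demand $d$.

Condition C2 is dissipativity [10] with the supply rate that cancels the one in (3). It makes $W_o+S_d$ a Lyapunov function without using network data. It is weaker than ordinary incremental passivity, because the controller may spend the damping $D$ of its own machines.

Let $T_-$ and $T_+$ be the infimum and supremum of the limit points of $T(t)$, as $t\to\infty$, over all settling histories. The *time-error band* is

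$$
\mathcal B=T_+-T_- .
$$

We set $\mathcal B=\infty$ if $T$ is unbounded along some settling history. The problem is to minimize $\mathcal B$ subject to C1 and C2.

To see how it arises from [1], write the frequency-only controller of that paper as

$$
\begin{aligned}
\dot P_i&=-k_{P_i}(\omega_i+r_i),\qquad r_i=f_i'(P_i)+\mu_i-\gamma_i^-+\gamma_i^+,\\
\dot\mu_i&=k_{\mu_i}\Big(M_i\dot\omega_i+D_i\omega_i-\tau_ir_i-\sum_{j\sim i}(\mu_i-\mu_j+z_{ij})\Big).
\end{aligned}\tag{5}
$$

Here $z_{ij}=-z_{ji}$ integrates $\mu_i-\mu_j$, and $\gamma_i^\pm$ are the multipliers of the capacity limits. Differentiation shows that

$$
\sum_i\Big((D_i+\tau_i)\xi_i+M_i\omega_i+\tau_iP_i/k_{P_i}-\mu_i/k_{\mu_i}\Big)
$$

is constant. Thus a rise in demand and in the price $-\mu_i$ leaves a weighted clock permanently behind.

## IV. Controller Design

### A. Length of the Participation Curve

For $\mathbf 1^Tu=0$, put

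$$
\|u\|_\Theta=\max_{\eta\in\Theta}\eta^Tu .
$$

By A3 this is a norm, except that it need not be symmetric. The main example is

$$
\Theta_\rho=\{\eta:\ m^T\eta=0,\ |\eta_i-\eta_j|\le\rho_{ij}\ \text{for all } i,j\},
$$

where $\rho$ is a metric. By Kantorovich–Rubinstein duality, $\|v-v'\|_{\Theta_\rho}$ is the earth mover's distance: the least cost of moving $v$ to $v'$ at unit costs $\rho_{ij}$.

For $a<s_1<\dots<s_K<b$, write $v_k=v(s_k)$ and $v_0=v_{K+1}=m$. Define

$$
\ell=\sup_{K,\ s_1<\dots<s_K}\ \sum_{k=0}^{K}\|v_k-v_{k+1}\|_\Theta . \tag{6}
$$

This is the length of the round trip that starts at $m$, follows the participation factors through the demand range, and returns to $m$.

For the rest of this section assume $\ell<\infty$. Let $\sigma(s)$ be the length travelled on reaching $v(s)$. That is, take the supremum in (6) with $s_K=s$ and the last term omitted. For $s<s'$,

$$
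\sigma(s')-\sigma(s)\ge\|v(s)-v(s')\|_\Theta,\qquad \|m-v(s)\|_\Theta\le\sigma(s)\le\ell-\|v(s)-m\|_\Theta .
$$

Since $m^T\eta=0$, it follows that for every $\eta\in\Theta$,

$$
\sigma(s)+\eta^Tv(s)\ \text{ is nondecreasing in $s$ and lies in }[0,\ell]. \tag{7}
$$

Put $\Psi(s)=\int_a^s\sigma$. In the terminology of delta-convex mappings [11], $\Psi$ is a control function for the curve $P^*$.

### B. Feedback Law

Choose $c_0\ge0$ such that $P^*(s)^Tu\le c_0\|u\|_\Theta$ for all $s\in[a,b]$ and all $u$ with $\mathbf 1^Tu=0$. Fix $\varepsilon>0$ and let $\kappa=1+\varepsilon c_0$. Let $\mathcal P$ be the set of $P$ that satisfy the capacity limits and $a\le\mathbf 1^TP\le b$. With $s=\mathbf 1^TP$, define

$$
\begin{aligned}
G(P)&=\kappa\big(\Psi(s)+\|P^*(s)-P\|_\Theta\big)+\frac\varepsilon2|P|^2-T_0s,\\
\Pi(\xi)&=\arg\min_{P\in\mathcal P}\ \big\{G(P)+\xi^TP\big\}.
\end{aligned}\tag{8}
$$

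The distance from optimal dispatch acts as an exact penalty. It need not be convex in $P$, but adding $\Psi$ makes it convex. Let $c_1=\max_{P\in\mathcal P}\max_i|P_i|$.

**Lemma 2.** Suppose A2 and A3 hold and $\ell<\infty$.

1. $G$ is $\varepsilon$-strongly convex. The map $\Pi$ is $1/\varepsilon$-Lipschitz, and $-\Pi$ is monotone.
2. For every $(d,\eta)\in I\times\Theta$, there is $T$ with $\Pi(\eta-T\mathbf 1)=P^*(d)$.
3. Every such $T$ satisfies $-\varepsilon c_1\le T+T_0\le\kappa\ell+\varepsilon c_1$.

The proof is in Appendix B. Changing $T_0$ only shifts $T$, so assertion 2 lets us fix $T_0$ such that $\Pi(0)=P^*(d_0)$.

### C. Distributed Implementation

Generator $i$ keeps an estimate $\hat\xi^i\in\mathbb R^n$ of all the clocks, starting from zero. We use the leader-following estimator familiar from distributed Nash equilibrium seeking [12]:

$$
\dot{\hat\xi}^i_i=\omega_i,\qquad \dot{\hat\xi}^i_j=-\alpha\sum_{k\sim i}\big(\hat\xi^i_j-\hat\xi^k_j\big)\quad(j\ne i),\qquad P_i=\Pi_i(\hat\xi^i). \tag{9}
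$$

The gain satisfies

$$
\alpha>\frac{\sqrt{n-1}}{\varepsilon\,\nu\,\min_iD_i}. \tag{10}
$$

The design uses the dispatch curve, $\Theta$, the initial demand and the constants in (10). It uses no inertia, no reactance and no online load measurement.

## V. Optimality and Stability

### A. Optimality

**Theorem 3.** Suppose A2–A4 hold. Every controller satisfying C1 and C2 has $\mathcal B\ge\ell$. This includes the case $\ell=\infty$.

The proof is in Appendix C, and its idea is as follows. While the demand rises slowly, passivity forces $v^Td\xi\le0$ in an averaged sense. This is an analogue of Drucker's stability postulate in plasticity [13]. Equivalently, $dT\ge v^Td\eta$. By moving load between buses during the rise, one can bring $\int v^Td\eta$ arbitrarily close to $\ell$.

A controller might try to escape this inequality by absorbing energy during the transients. The plant prevents this, since a step of size $h$ makes only $O(h^2)$ energy available. For this reason no smoothness or convergence rate is required of the controller.

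### B. Stability

**Theorem 4.** Suppose A1–A4 and (10) hold, and $\ell<\infty$. Controller (9) respects the capacity limits at all times, satisfies C1 and C2, and has

$$
\mathcal B\le\ell+\varepsilon(c_0\ell+2c_1).
$$

The proof is in Appendix D. Letting $\varepsilon\to0$ gives the main result.

**Corollary 5.** Under A1–A4,

$$
\inf\{\mathcal B:\ \text{the controller satisfies C1 and C2}\}=\ell .
$$

The infimum is the same for centralized controllers and for controllers distributed over any connected graph.

## VI. Discussion on Passivity and Measurement

### A. Controllers with a Finite Energy Reserve

Condition C2 requires the storage to vanish at rest. One could instead give the controller a reserve of energy to spend on correcting the clock. Define the injected incremental energy

$$
J(t)=\int_0^t\omega^T\big(P-P^*(d_0)-D\omega\big)\,dt' .
$$

By Lemma 1, there is $\chi\ge0$ such that

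$$
W_{(d',\eta)}(x_{(d,\eta)})\le\frac\chi2(d'-d)^2\qquad\text{for all }d,d'\in I,\ \eta\in\Theta. \tag{11}
$$

The constant $\chi$ is an effective reactance. It tends to zero on the stiff networks of Appendix A.

**Theorem 6.** Suppose A2–A4 hold. Let a controller, with any measurements, satisfy C1. If $J(t)$ is bounded above uniformly over all times and all settling histories, then

$$
\mathcal B\ge\ell-\chi(b-a).
$$

The proof is in Appendix E. Thus any regulating controller with a smaller band can be driven, by load steps alone, to inject arbitrarily much incremental energy.

### B. Load Measurement

If $d$ is measured exactly, take $P=P^*(d)+kTm$ with $k>0$. By (3), the function $W_o+kT^2/2$ has derivative $-\omega^TD\omega-Q$. Where this derivative vanishes identically, power balance gives $T=0$. The invariance argument of Appendix D then gives C1, and $\mathcal B=0$.

A fixed forecast of $d$ does not have the same effect, because it only shortens $I$. Taking $K=1$ in (6) shows that $\ell\ge\|m-v(d)\|_\Theta+\|v(d)-m\|_\Theta$ for every $d\in I$, however short $I$ is.

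### C. Sensor Bias

Controller (9) remembers differences between clocks, so unequal sensor biases accumulate in it. This weakness is known for decentralized integrators [6, Proposition 1]. For a curved dispatch, every passive controller has a weakness of this kind.

Call a controller *bias tolerant* at $d\in I$ if the following holds for each $i$ and each choice of sign. It has a sequence of steady states with constant inputs $u_k=w_k\mathbf 1\pm\beta_ke_i$, where $w_k\to0$ and $0<\beta_k\to0$, whose outputs tend to $P^*(d)$.

**Proposition 7.** Suppose A2 holds. If a controller satisfies (4) for all demands in $I$ and is bias tolerant at one of them, then $P^*$ is affine on $I$.

The proof is in Appendix F.

Controller (5) is bias tolerant under A1. Indeed, take any small $u$ with $\sum_i(D_i+\tau_i)u_i=0$, and let every $-\mu_i$ equal an optimal price for $d$. Choose $P_i$ and complementary multipliers $\gamma_i^\pm$ so that $r_i=-u_i$. Finally, solve $\sum_{j\sim i}z_{ij}=(D_i+\tau_i)u_i$, which is possible by connectivity. Hence no choice of gains makes (5) satisfy C2 unless the participation factors are constant on $I$.

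## VII. Examples

In this section $\Theta=\Theta_\rho$. The values are evaluations of (6), and they equal the least band whenever A4 holds.

*1) Fixed proportions.* We have $\ell=0$ exactly when $v\equiv m$. The classical setting of fixed sharing proportions is therefore the only one in which some clock can be held arbitrarily accurately.

*2) Merit order.* Let the generators be loaded one after another in the order $1,\dots,n$ as $d$ crosses $I$, and let $m=e_1$. Then

$$
\ell=\rho_{12}+\rho_{23}+\dots+\rho_{n1},
$$

the length of the tour that visits the generators in merit order.

*3) Quadratic costs with limits.* Let $f_i''=1/g_i$ and $\Gamma_k=\sum_{j\ge k}g_j$. Suppose all generators are unsaturated near $a$, and generators $1,\dots,r$, with $r<n$, reach their upper limits one at a time in this order. At event $k$, the share $g_k/\Gamma_k$ moves to the remaining generators in proportion to $g_j$. Hence

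$$
\ell=\|m-v(a+)\|_\Theta+\sum_{k=1}^r\frac{g_k}{\Gamma_k\Gamma_{k+1}}\sum_{j>k}g_j\rho_{kj}+\|v(b-)-m\|_\Theta .
$$

For equal $g_i$, a common limit $\rho$, uniform $m$ and $r=n-1$, this is $\rho\,(1+\frac12+\dots+\frac1{n-1})$.

Between the two load stages simulated in [1], the demand rises from 3414 MW to 3550 MW, and G38 and G39 saturate. With the costs of [1], a common limit $\rho$ and the clock at G32,

$$
\ell\approx(0.727+0.245+0.406+0.391)\rho\approx1.77\rho .
$$

For $\rho=0.5$ rad, this is between 2 and 3 ms at 60 Hz. In this case exact passive dispatch needs very little time error.

*4) Infinite length.* Take two generators with limits $[-1,1]$ and $0\in I$. Let $f_2(P)=P^2/2$, $f_1'(0)=0$ and $f_1''(P)=2+P\sin(1/P)$. These costs satisfy A2 and the cost assumption of [1]. Near $d=0$, the factor $v_1=1/(1+f_1'')$ has infinite variation. Hence no controller satisfying C1 and C2 has a finite band.

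## VIII. Conclusion

For a lossless network-preserving model, we have determined the least steady-state time error compatible with passivity, exact economic dispatch and frequency-only measurement. It is the length of the closed participation curve. It depends on the network only through the allowed angle patterns, and it does not depend on the connected communication graph.

The convergence result concerns sequences of small load steps, and the set of angle patterns is the same at every demand. Demand-dependent sets, line losses and the exact trade-off for approximate dispatch remain open.

## Appendix

### A. Proof of Lemma 1 and an Example for A4

At $x_o$ we have $E_{qi}=E_{fi}=E_i^0$, $\partial_\theta U=-p_o$ and $\partial_VU=0$. Also, $\partial_{\delta_i}U$ equals $P_i^*(d)$ on $\mathcal N_{CG}$ and $P_i^0$ on $\mathcal N_{UG}$.

Differentiate $W_o$ along (1). The terms $\omega_i\,\partial_{\delta_i}U(y)$ cancel between the kinetic and potential parts. The terms $\omega_i(P_i-P_i^0)$ cancel against the governor storage. The terms $(E_{qi}-E_i^0)(E_{fi}-E_i^0)$ cancel against the exciter storage. This leaves (3), with

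$$
\begin{aligned}
Q={}&\sum_{\mathcal N}\tilde D_i\dot\theta_i^2+\sum_{\mathcal N_{UG}}\big(D_i\omega_i^2+k_i(P_i-P_i^0)^2\big)\\
&+\sum_{\mathcal N_G}\frac{(E_{qi}-E_i^0)^2+(E_{fi}-E_i^0)^2/k_{Ei}}{T'_{d0i}(X_i-X_i')}.
\end{aligned}\tag{A.1}
$$

The function $W_o$ and its gradient vanish at $x_o$, and its Hessian there is positive definite. Compactness of $[a,b]\times\Theta$ and the Lipschitz property in A4 give the uniform statements. ∎

For an example of A4, take any network with $q=0$ and $E_i^0=1$. Multiply all susceptances and inverse reactances by $\beta$, so that $U=\beta U_1$. Prescribe the controllable rotor angles to be $\eta$. Set $p_i=0$ outside $\mathcal N_{CG}$, and let the bus equations define $p_i$ on $\mathcal N_{CG}$.

The remaining equilibrium equations depend smoothly on $(\eta,P^*(d)/\beta,P^0/\beta)$. When these parameters vanish, zero angles and unit voltages solve them. At that point the angle and voltage blocks of the Jacobian decouple, and the voltage block is positive definite. The controllable rotor equations determine the bus angles on $\mathcal N_{CG}$, and a grounded Laplacian determines the other angles. The Hessian of $U_1$ there is positive definite modulo the shift.

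The implicit function theorem therefore gives A4 for small $\Theta$ and large $\beta$. The Lipschitz constant of $x_o$ in $d$ is $O(1/\beta)$, while $\nabla^2U=O(\beta)$. Hence one can take $\chi=O(1/\beta)$.

### B. Proof of Lemma 2

With $s=\mathbf 1^TP$,

$$
\Psi(s)+\|P^*(s)-P\|_\Theta=\max_{\eta\in\Theta}\big\{\Psi(s)+\eta^TP^*(s)-\eta^TP\big\}.
$$

By (7), each function in braces is convex in $P$. Thus $G$ is $\varepsilon$-strongly convex. Adding the optimality inequalities at $\xi$ and $\xi'$ gives

$$
\varepsilon|\Pi(\xi)-\Pi(\xi')|^2\le-(\xi-\xi')^T\big(\Pi(\xi)-\Pi(\xi')\big),
$$

which proves assertion 1.

Let $\eta\in\Theta$ and $F(P)=G(P)+T_0\mathbf 1^TP+\eta^TP$. For $u=P^*(s)-P$,

$$
F(P)-F(P^*(s))=\kappa\|u\|_\Theta-\eta^Tu-\varepsilon P^*(s)^Tu+\frac\varepsilon2|u|^2\ge\frac\varepsilon2|u|^2 .
$$

So $P^*(s)$ is the unique minimizer of $F$ on the slice $\mathbf 1^TP=s$. The function $F(P^*(s))$ is a partial minimum of a convex function, and is therefore convex in $s$.

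Now $\Pi(\eta-T\mathbf 1)$ minimizes $F(P)-(T+T_0)\mathbf 1^TP$. It equals $P^*(d)$ exactly when $T+T_0$ is a subgradient of $F(P^*(\cdot))$ at $d$. Subgradients exist at interior points, which proves assertion 2.

Almost everywhere, the derivative of $F(P^*(\cdot))$ is

$$
(\kappa-1)\sigma+(\sigma+\eta^Tv)+\varepsilon v^TP^* .
$$

By (7), it lies in $[-\varepsilon c_1,\ \kappa\ell+\varepsilon c_1]$. So does every subgradient at an interior point, which proves assertion 3. ∎

### C. Proof of Theorem 3

We may assume $\mathcal B<\infty$. Let $[a',b']\subset I$, and let $\zeta:[a',b']\to\Theta$ be continuous and piecewise linear. We first show that

$$
\mathcal B\ge\int_{a'}^{b'}v(s)^T\zeta'(s)\,ds. \tag{C.1}
$$

*Step 1: a load history.* For large $N$ and $k=0,\dots,N$, put

$$
h=\frac{b'-a'}N,\qquad s^k=a'+kh,\qquad \zeta^k=\zeta(s^k),\qquad P^k=P^*(s^k),\qquad o^k=(s^k,\zeta^k).
$$

By C1 and convexity of $I\times\Theta$, we can bring the system to $o^0$ by small steps and then visit $o^1,\dots,o^N$. The state is continuous at the switches, because the algebraic equations do not involve $p$.

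Let $t_k$ be the end of the stay at $o^k$, and write $\xi^k=\xi(t_k)$ and $T^k=T(t_k)$. Each partial history settles. By C2 and Lemma 1, we can choose the times successively, so late that

$$
\begin{gathered}
S_{s^k}(t_k)\le h^2,\qquad |\eta(t_k)-\zeta^k|\le h^2,\qquad T_--h\le T^k\le T_++h,\\
W_{o^k}(x(t_k))\ge0,\qquad W_{o^{k+1}}(x(t_k))\le Ch^2\quad(k<N).
\end{gathered}
$$

The constant $C$ may depend on $\zeta$, but not on $N$.

*Step 2: two energy inequalities.* Let $A_k=\int_{t_{k-1}}^{t_k}\omega^T(P-D\omega)\,dt$, and let $\Delta$ denote a backward difference in $k$. Integrating (3) over $[t_{k-1},t_k]$ gives

$$
A_k\ge(P^k)^T\Delta\xi^k-Ch^2. \tag{C.2}
$$

Fix an integer $r\ge1$. Inequality (4) for the demand $s^j$ holds for every input, so it remains valid after the load has changed. Apply it on $[t_j,t_{j+r}]$ and use $S_{s^j}\ge0$:

$$
\sum_{i=1}^r\big(A_{j+i}-(P^j)^T\Delta\xi^{j+i}\big)\le h^2 .
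$$

Together with (C.2), this gives

$$
\sum_{i=1}^r(P^{j+i}-P^j)^T\Delta\xi^{j+i}\le(Cr+1)h^2 .
$$

Substitute $\xi=\eta-T\mathbf 1$. Since $\mathbf 1^T(P^{j+i}-P^j)=ih$ and $|P^{j+i}-P^j|\le ih$, division by $h$ yields

$$
\sum_{i=1}^ri\,\Delta T^{j+i}\ge\sum_{i=1}^r\frac{(P^{j+i}-P^j)^T}{h}\Delta\zeta^{j+i}-(Cr+1)h-2r^2h^2. \tag{C.3}
$$

*Step 3: summation.* Sum (C.3) over $j=0,\dots,N-r$. The left side telescopes to

$$
\sum_{i=1}^ri\,\big(T^{N-r+i}-T^{i-1}\big)\le\frac{r(r+1)}2(\mathcal B+2h).
$$

Let $N\to\infty$ with $r$ fixed. We have $(P^{j+i}-P^j)/h=i\,v(s^j)+o(1)$ and $\Delta\zeta^{j+i}=h\zeta'(s^j)$, uniformly in $j$, except for a bounded number of indices near the breakpoints of $v$ and $\zeta$. Those indices contribute $O(h)$. Hence the $i$th sum on the right tends to $i\int v^T\zeta'$, and

$$
\mathcal B\ge\int_{a'}^{b'}v^T\zeta'\,ds-\frac{2(Cr+1)(b'-a')}{r(r+1)} .
$$

Letting $r\to\infty$ proves (C.1).

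*Step 4: choice of the path.* Fix $s_1<\dots<s_K$ as in (6). For $k=0,\dots,K$, choose $\eta_k\in\Theta$ with

$$
\eta_k^T(v_k-v_{k+1})=\|v_k-v_{k+1}\|_\Theta .
$$

For small $\epsilon>0$, let $\zeta$ move linearly from $\eta_{k-1}$ to $\eta_k$ on $[s_k,s_k+\epsilon]$, and be constant between these intervals. Since $v$ is right-continuous, the integral in (C.1) tends, as $\epsilon\to0$, to

$$
\sum_{k=1}^Kv_k^T(\eta_k-\eta_{k-1})=\sum_{k=0}^K\eta_k^T(v_k-v_{k+1})=\sum_{k=0}^K\|v_k-v_{k+1}\|_\Theta .
$$

The first equality uses $m^T\eta_0=m^T\eta_K=0$. Taking the supremum gives $\mathcal B\ge\ell$. ∎

### D. Proof of Theorem 4

The capacity limits hold because $\Pi$ takes values in $\mathcal P$.

*Step 1: dissipation.* Define

$$
S_d^0(\xi)=G(P^*(d))+\xi^TP^*(d)-\min_{P\in\mathcal P}\{G(P)+\xi^TP\}.
$$

This function is nonnegative, and it vanishes exactly when $\Pi(\xi)=P^*(d)$. Since the minimizer is unique, its gradient is $P^*(d)-\Pi(\xi)$.

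Let $e$ collect the errors $\hat\xi_j^i-\xi_j$ for $i\ne j$. The errors for a fixed $j$ satisfy $\dot e_{\cdot j}=-\alpha L_je_{\cdot j}-\omega_j\mathbf 1$. This equation and Lemma 2 give

$$
\frac{d}{dt}\frac{|e|^2}2\le-\alpha\nu|e|^2+\sqrt{n-1}\,|e||\omega|,\qquad |P-\Pi(\xi)|\le\frac{|e|}\varepsilon .
$$

Put $S_d=S_d^0+|e|^2/(2\varepsilon\sqrt{n-1})$. Then

$$
\dot S_d+\omega^T\big(P-P^*(d)-D\omega\big)\le\frac2\varepsilon|e||\omega|-\frac{\alpha\nu|e|^2}{\varepsilon\sqrt{n-1}}-\min_iD_i\,|\omega|^2. \tag{D.1}
$$

By (10), the right side is negative definite in $(|e|,|\omega|)$. This proves (4).

*Step 2: settling histories.* Suppose a history settles at $(d,\eta)$. Then $\omega\to0$, so $e\to0$ and $\Pi(\xi)\to P^*(d)$.

The function $G$ is bounded on $\mathcal P$. For bounded patterns, $\mathbf 1^T\Pi(\xi)$ therefore tends to $b$ as $T\to+\infty$, and to $a$ as $T\to-\infty$. Since $a<d<b$, the time error is bounded along the history.

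Every limit point of $T$ satisfies $\Pi(\eta-T\mathbf 1)=P^*(d)$. Hence $S_d\to0$, which completes C2. Assertion 3 of Lemma 2 gives $\mathcal B\le\kappa\ell+2\varepsilon c_1$, which is the stated bound.

*Step 3: a uniform region of attraction.* By Lemma 1, there are $R,c>0$, independent of $o$, such that $\nabla^2W_o\succeq2c\,\mathrm{Id}$ on $|x-x_o|\le R$. On this ball $W_o\ge c|x-x_o|^2$. Also $\partial_V^2U$ is invertible there, so the closed loop is a locally Lipschitz ordinary differential equation on the constraint manifold.

Fix the load $p_o$, and suppose that initially

$$
|x-x_o|<R,\qquad W_o+S_d<cR^2. \tag{D.2}
$$

By (3) and (D.1), $W_o+S_d$ is nonincreasing. So $x$ stays in a smaller closed ball, and $e$ is bounded. Testing the minimum in $S_d^0$ with $P^*(a)$ and $P^*(b)$ gives

$$
S_d^0\ge\max\{T(b-d),\,T(a-d)\}-\text{const},
$$

so $T$ is bounded too.

By LaSalle's principle [14, Theorem 4.4], the solution approaches an invariant set on which $\omega=0$, $e=0$ and $Q=0$. By (1) and (A.1), on this set the only possibly nonzero block of $\nabla U(y)-\nabla U(y_o)$ is that of the controllable rotor angles. This block equals $\Pi(\xi)-P^*(d)$. Its entries sum to zero, because $U$ is invariant under the angle shift.

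By Lemma 2, choose $\xi_o$ with the pattern of $o$ and $\Pi(\xi_o)=P^*(d)$. Then

$$
\big(\nabla U(y)-\nabla U(y_o)\big)^T(y-y_o)=\big(\Pi(\xi)-\Pi(\xi_o)\big)^T(\xi-\xi_o)\le0 .
$$

Strong convexity forces $y=y_o$ modulo the shift. Thus $x=x_o$ and $P=P^*(d)$ on the invariant set, and (D.2) implies settling.

*Step 4: small steps.* The constant history is an equilibrium, by the choice of $T_0$. Suppose a history settles at $o$. By Step 2, $\xi$ eventually lies in a bounded set that does not depend on the history. On that set,

$$
S_{d'}-S_d=G(P^*(d'))-G(P^*(d))+\xi^T\big(P^*(d')-P^*(d)\big)=O(|d'-d|).
$$

Also $S_d\to0$, $x\to x_o$, $|x_o-x_{o'}|=O(|o-o'|)$ and $W_{o'}(x_o)=O(|o-o'|^2)$, with uniform constants. So there is $h_0>0$ such that (D.2) holds for $o'$ at all sufficiently late times whenever $|o'-o|\le h_0$. This proves C1. ∎

### E. Proof of Theorem 6

We may assume $\mathcal B<\infty$. The proof builds a state function by minimizing over histories, in the spirit of the required supply of [10].

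Along a history, put

$$
Y(t)=W_{o(t)}(x(t))+\big(P^*(d(t))-P^*(d_0)\big)^T\xi(t)-J(t).
$$

By (3), $\dot Y=-Q\le0$ between switches. At a switch from $o$ to $o'$, the function $Y$ jumps by

$$
W_{o'}(x)-W_o(x)+\big(P^*(d')-P^*(d)\big)^T\xi .
$$

Along a settling history, $Y$ has a limit. These limits are uniformly bounded below, because $J$ is bounded above and $\mathcal B<\infty$. Let $\phi(o)$ be their infimum over the histories that settle at $o$. Such histories exist by C1, so $\phi$ is finite on $I\times\Theta$.

Fix $o=(d,\eta)$. Take a minimizing sequence of histories and a limit point of $T$ for each. Along a subsequence, these limit points converge to some $T_o\in[T_-,T_+]$. Extend each history by a switch to $o'$, at late times when $T$ approaches the chosen limit point. For $|o'-o|\le h_0$, condition C1 and the jump formula give

$$
\phi(o')\le\phi(o)+W_{o'}(x_o)+\eta^T\big(P^*(d')-P^*(d)\big)-T_o(d'-d). \tag{E.1}
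$$

First take $d'=d$. Exchanging $o$ and $o'$ shows that $|\phi(d,\eta')-\phi(d,\eta)|=O(|\eta'-\eta|^2)$. Since $\Theta$ is convex, $\phi$ does not depend on $\eta$.

Next take $\eta'=\eta$, and put

$$
F_\eta(s)=-\phi(s)+\eta^TP^*(s)+\frac\chi2s^2 .
$$

By (11) and (E.1),

$$
F_\eta(d')\ge F_\eta(d)+(T_o+\chi d)(d'-d)\qquad\text{for }|d'-d|\le h_0 .
$$

So $F_\eta$ is convex on every subinterval of length $h_0$, and hence on $I$.

Let $\psi$ be the right derivative of $-\phi$. The right derivative of a convex function is nondecreasing and is the right limit of its subgradients. For every $\eta\in\Theta$, it follows that

$$
\psi(s)+\eta^Tv(s)+\chi s\ \text{ is nondecreasing},\qquad T_-\le\psi(s)+\eta^Tv(s)\le T_+ .
$$

Fix $s_1<\dots<s_K$ as in (6). Choosing the best $\eta$ separately in each inequality gives

$$
\begin{aligned}
\psi(s_1)-T_-&\ge\|m-v_1\|_\Theta,\\
\psi(s_{k+1})-\psi(s_k)&\ge\|v_k-v_{k+1}\|_\Theta-\chi(s_{k+1}-s_k),\qquad 1\le k<K,\\
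T_+-\psi(s_K)&\ge\|v_K-m\|_\Theta .
\end{aligned}
$$

Adding these and taking the supremum gives $\mathcal B\ge\ell-\chi(b-a)$. ∎

### F. Proof of Proposition 7

Let the controller be bias tolerant at $d$. Fix $i$ and a sign, and let $P^{(k)}$ be the steady output under the input $u_k$. Each $S_{d'}$ is finite and nonnegative, and (4) holds over arbitrarily long intervals. Hence

$$
u_k^T\big(P^{(k)}-P^*(d')\big)\le u_k^TDu_k\qquad\text{for all }d'\in I .
$$

Since $n\ge2$, we have $u_k\ne0$. Along a subsequence, $u_k/|u_k|$ converges to a unit vector $w\mathbf 1\pm\beta e_i$ with $\beta\ge0$. Dividing by $|u_k|$ and passing to the limit gives

$$
w(d'-d)\pm\beta\big(P_i^*(d')-P_i^*(d)\big)\ge0\qquad\text{for all }d'\in I .
$$

If $\beta=0$, then $w=0$ because $d$ is interior, which is impossible. So $\beta>0$.

Using both signs, we find that $P_i^*$ lies between two affine functions on $I$, and both agree with it at the interior point $d$. The two functions must coincide. Thus every $P_i^*$ is affine on $I$. ∎
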